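# Concerning the Smoothness of the Density and the Convergence of the Energy in Vector Quantization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-means and Neural-Gas rules are stochastic gradient descents, and their energy converges when the adaptation steps are square summable. We ask how regular the probability density must be for the energy to converge with the steps $t^{-a}$ for every $a\in(0,1]$, and we find the threshold for two prototypes in $\mathbb R^d$. No regularity is needed if $d\le2$, and $(d-3)/2$ derivatives in $L^2$ suffice if $d\ge3$. Our main result is that this order cannot be lowered. For every $d\ge4$ and $0<\sigma<(d-3)/2$, we construct a compactly supported density of class $C^\sigma$ for which the energy rises and falls by a fixed amount forever. In dimension 3, an unbounded density does the same for any given $a\in(2/5,1/2)$. In these examples, the sampling noise drives the prototypes up and down a connected set of stationary quantizers.

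## Keywords

Vector quantization, K-means, Neural-Gas, energy function, Sard property, Radon transform, noise-induced drift

## 1 Introduction

A vector quantizer represents a probability density function (pdf) $P$ on $\mathbb R^d$ by prototypes $\underline w=(w_1,\dots,w_n)$. Its quality is measured by the energy
$$E_V(\underline w)=\frac12\int\sum_{p=1}^n\psi_p(\underline w,v)\,|v-w_p|^2P(v)\,dv,\tag{1}$$
and it is trained on independent data by the rule
$$\Delta w_p=\alpha_t\,\psi_p(\underline w,v)(v-w_p).\tag{2}$$
The K-means (MacQueen, 1967) and the Neural-Gas (Martinetz et al., 1993) correspond to two choices of the weights $\psi_p$.

Lepetz, Némoz-Gaillard and Aupetit (2006) proposed to explain the convergence of such rules by the differentiability of $E_V$. They regard the question as settled when $E_V$ is a potential. They suggest that a "pseudo-potential", that is, a uniform limit of potentials, should do as well, with no continuity assumption on $P$. We determine how far this program can go in its most favorable case: there are two prototypes, the rule is an exact stochastic gradient descent, and only the energy is asked to converge.

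Two sufficient conditions are known. The first is $\sum\alpha_t^2<\infty$ (Pagès, 1998; Dasgupta et al., 2022). The second allows slower steps but requires the critical values of the energy to have empty interior (Benaïm, 1999). Sard's theorem provides this for a function of class $C^{2d}$ on $\mathbb R^{2d}$.

In the other direction, Whitney (1935) found a function which is not constant on an arc of critical points. The work closest to ours is that of Ríos-Zertuche (2020), who builds a Lipschitz function and a deterministic subgradient sequence whose values oscillate along such an arc. In vector quantization, neither the function nor the noise can be chosen freely, since both are determined by one nonnegative function $P$. To our knowledge, no density was known for which the K-means energy fails to converge with steps $t^{-a}$.

For two prototypes and densities with bounded support, we obtain the following.

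| Dimension | The energy converges for all $a\in(0,1]$ if | It can oscillate forever for |
|---|---|---|
| $d\le2$ | $P$ is any pdf | no pdf |
| $d=3$ | $P\in L^2$ | an unbounded pdf, for any given $a\in(2/5,1/2)$ |
| $d\ge4$ | $P\in H^{(d-3)/2}$ | a $C^\sigma$ pdf, for any $\sigma<(d-3)/2$, with $a=d/(3d-2)$ |

The middle column follows by combining known tools. The examples are the main contribution.

Section 2 reduces the energy to a function of the Voronoï boundary. Section 3 builds a model energy along which noise can climb. Section 4 states the theorem and realizes this model with a density. Section 5 applies the result to the usual rules, and section 6 concludes.

## 2 Framework

We take $n=2$. The pdf $P$ has bounded support and, after a translation, mean zero. The prototype nearest to $v$ has weight $1$ and the other has weight $h\in[0,1)$. Thus $h=0$ is the K-means and $h>0$ is the Neural-Gas. The steps are $\alpha_t=t^{-a}$, and a run starts at a time $t_0\ge1$ from two distinct prototypes. We write $\mathbb E_t$ for the expectation given the past, and $c,C$ for positive constants.

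Put
$$\bar w=\frac{w_1+w_2}2,\quad x=\frac{w_2-w_1}2,\quad\lambda=\frac{1-h}{1+h},\quad\gamma_t=\frac{1+h}2\alpha_t,\quad\omega=\operatorname{sign}\langle v-\bar w,x\rangle .$$
The rule (2) becomes
$$\Delta\bar w=\gamma_t(v-\bar w-\lambda\omega x),\qquad\Delta x=\gamma_t(\lambda\omega(v-\bar w)-x).\tag{3}$$
The prototypes stay in a fixed ball. They stay distinct because $\langle x+\Delta x,x\rangle\ge(1-\gamma_t)|x|^2$.

Up to an additive constant, $E_V/(1+h)$ equals
$$E=\tfrac12|\bar w|^2+\tfrac12|x|^2-\lambda\int|\langle v-\bar w,x\rangle|P(v)\,dv .$$
Hyperplanes have measure zero, so $E$ is $C^1$ on $\{x\ne0\}$ and the mean of (3) is $-\gamma_t\nabla E$. This holds for discontinuous $P$ too, contrary to section 4.2 of Lepetz et al. (2006); see also Dasgupta et al. (2022). Freezing the signs $\omega$ gives a tangent quadratic upper bound for $E$, whence
$$\mathbb E_t\Delta E\le-\gamma_t|\nabla E|^2+C\alpha_t^2.\tag{4}$$

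Let $r=|x|$, $\theta=x/r$ and $b=\langle\bar w,\theta\rangle$. The Voronoï boundary is the hyperplane $\langle v,\theta\rangle=b$. With
$$Z[p](\theta,b)=\int|\langle v,\theta\rangle-b|\,p(v)\,dv,\qquad Z=Z[\lambda P],$$
we have
$$E=\tfrac12(b^2-Z^2)+\tfrac12|\bar w-b\theta|^2+\tfrac12(r-Z)^2.\tag{5}$$
The critical values of $E$ are therefore those of $\frac12(b^2-Z^2)$ on the $d$-dimensional manifold $S^{d-1}\times\mathbb R$.

We shall use the following standard estimate.

**Lemma.** *Let $U_t$ be adapted, $t_*$ a stopping time, and $\vartheta_t>0$ a deterministic nondecreasing sequence. Suppose that for $t_0\le t<t_*$ we have $|\Delta U_t|\le\mu_t\le1/4$, with $\mu_t$ known at time $t$, and*
$$\mathbb E_t\Delta U_t\le-\vartheta_t\mu_t^2\quad\text{whenever }\tfrac12<U_t\le1.$$
*Then the probability that $U$ passes from a value $\le\frac12$ to a value $>1$ between $t_0$ and $t_*$ is at most $\sum_{t\ge t_0}e^{-\vartheta_t/4}$.*

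*Proof.* Such a passage contains a time $t$ with $\frac12<U_t\le\frac34$, after which $U$ leaves $(\frac12,1]$ upward. By Hoeffding's lemma, $\exp(\vartheta_tU)$, started at $t$ and stopped at this exit or at $t_*$, is a supermartingale. The maximal inequality gives $e^{-\vartheta_t/4}$, and we sum over $t$. ∎

## 3 Tubular manifolds and ratchets

In this section $d\ge3$, $2\le q<d$, and
$$\frac q{2q+d-2}<a<\frac q{3q-2}.\tag{6}$$
For $s>2$ put $\beta=(s-2)a/(1-2a)$. Condition (6) says that the value of $s$ for which $\beta=q$ lies in $(q,d)$. Increasing it slightly, we find $s$ and $\nu$ with
$$\max(q,\,1+\beta/2)<\nu<\beta<s<d.\tag{7}$$
These conditions are open. We may thus assume that $B^s=L^d=:M$ for integers $L$ and $B$, with $B$ odd and so large that
$$B\ge d,\qquad4L+2\le B,\qquad(C_0\log B)^d<B^{\nu-q}.\tag{8}$$
Here $C_0$ is the absolute constant in (11) below.

We build an infinite valley from pieces of decreasing size $\rho$. Along one piece the floor varies by $O(\rho^s)$, and the walls have height $\rho^\nu$. The run will reach this piece when $\alpha_t$ is of order $\rho^\beta$. By (7), the noise will then dominate the slope while remaining too weak to cross the walls.

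### 3.1 The curve $\Gamma$ and its tubular manifold

Let $Q=[-1,1]^d$, $p_\pm=\pm e_1$, $\mathbf 1=(1,\dots,1)$ and $\rho_k=B^{-k}$. Enumerate $\{4,8,\dots,4L\}^d$ as $n_0,\dots,n_{M-1}$ and put $S_i(y)=(y+n_i)/B$. The cubes $S_iQ$ are disjoint and interior to $Q$. A word $I$ of length $k$ gives a composition $S_I(y)=\rho_k(y+n_I)$ with $n_I\in\mathbb Z^d$. We call $S_IQ$ a cube of level $k$.

Choose disjoint simple polygonal arcs $J_0,\dots,J_M$, the *links*, with rational vertices and edges parallel to the axes. The link $J_i$ goes from $S_{i-1}p_+$ to $S_ip_-$, except that $J_0$ starts at $p_-$ and $J_M$ ends at $p_+$. Apart from their endpoints, the links lie in the interior of $Q$ and outside the cubes $S_iQ$. This is possible because polygonal arcs do not disconnect a domain when $d\ge3$. Define simple arcs from $p_-$ to $p_+$ by
$$\Gamma_0=[p_-,p_+],\qquad\Gamma_{k+1}=J_0\cup S_0\Gamma_k\cup J_1\cup\dots\cup S_{M-1}\Gamma_k\cup J_M.$$

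**Lanes.** Let $K\ge B$ be a sufficiently large common denominator of the vertices of the links, and let $\tau_k=\rho_k/(2K)$. We call $\Gamma_k+\tau_k\mathbf 1$ *lane $k$*.

The lanes are separated. Indeed, $\Gamma_k$ lies in the grid of axis-parallel lines through $2\tau_k\mathbb Z^d$. For $j>k$, the arc $\Gamma_j$ lies in this grid together with the cubes of level $k+1$. In the maximum norm, lane $k$ is at distance at least $\tau_k$ from the grid, since $d\ge3$. It is at distance at least $\rho_{k+1}-\tau_k\ge\tau_k$ from these cubes. Hence it is at distance at least $\tau_k/2$ from all later lanes.

We run through the even lanes forward and the odd lanes backward. We join the end $p_\pm+\tau_k\mathbf 1$ of lane $k$ to the start $p_\pm+\tau_{k+1}\mathbf 1$ of the next lane by changing one coordinate at a time. The first coordinate is changed last at $p_+$ and first at $p_-$. Near $p_\pm$ every $\Gamma_k$ follows the first axis, so the resulting path is simple. The $k$-th junction stays at distance at least $c\rho_k$ from the other junctions and from the lanes other than $k$ and $k+1$.

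**Pieces.** Cut each lane at the midpoints of its grid edges. Each piece contains either one lattice point or one junction. Lane $k$ has $\asymp\sum_{j\le k}M^jB^{k-j}\asymp M^k$ pieces. We give these pieces, and the following junction, the *scale* $\rho=\rho_k$. Up to translation and dilation by $\rho$, there are finitely many oriented *models* of pieces.

In each model we round the corners, and to each straight model we add a small bump. Each modification takes place in a plane parallel to two axes, leaves the ends straight, and is small enough to preserve the separation. We obtain a smooth curve $\Gamma(u)$, $u\ge0$, parametrized by arc length. It has a tubular neighborhood $\mathcal T$ of radius $\asymp\rho$, in which we write
$$X=\Gamma(u)+\eta,\qquad\eta\perp T(u):=\Gamma'(u).$$

**A thin set of coordinates.** Let $\mathcal K\subset\mathbb R/\mathbb Z$ be the closure of the set of numbers
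$$\sum_{l\ge1}m_lB^{-l}+yB^{-j}+y'B^{-k},$$
where $m_l\in\{0,4,\dots,4L\}$, $y,y'\in(2K)^{-1}\mathbb Z\cap[-1,1]$ and $j,k\ge0$. It contains the coordinates of all corners and endpoints of the polygonal path. Since the modifications are planar and $d\ge3$,
$$\text{every point of }\Gamma\text{ has a coordinate in }\mathcal K\ (\mathrm{mod}\ 1),\qquad\text{and}\quad B\mathcal K\subset\mathcal K.\tag{9}$$
The set $\mathcal K$ is covered by $O(m^2(L+1)^m)$ intervals of length $B^{-m}$. As $L+1<B$, the function $\log\operatorname{dist}(\cdot,\mathcal K)$ is integrable.

### 3.2 The floor of the valley

The next proposition is a version of Whitney's construction.

**Proposition 1.** *There is a compactly supported function $W$, equal to $0$ near $p_-$ and to $1$ near $p_+$, which is smooth in $\mathcal T$ and satisfies $|\nabla^mW|\le C_m\rho^{s-m}$ there for all $m\ge1$.*

*Proof.* Take $W_0\in C_c^\infty$ equal to $0$ near $p_-$ and to $1$ near $p_+$. Take $\Psi\in C_c^\infty(\operatorname{int}Q)$ such that $W_1=W_0+\Psi$ equals $(i+W_0\circ S_i^{-1})/M$ near $S_iQ$ and $i/M$ near $J_i$. These prescriptions agree at the endpoints of the links. Put
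$$W=W_0+\sum_IM^{-|I|}\,\Psi\circ S_I^{-1},$$
and let $W_k$ be the partial sum over $|I|<k$. Then $W_{k+1}=(i+W_k\circ S_i^{-1})/M$ in a fixed neighborhood of $S_iQ$, and $W_{k+1}=W_1$ outside these cubes.

For a small $c_0$ independent of $K$, we claim that
$$|\nabla^mW_k|\le\|\nabla^mW_0\|_\infty\,\rho_k^{s-m}\quad\text{within distance }c_0\rho_k\text{ of }\Gamma_k.$$
This is clear for $k=0$. Within $c_0\rho_{k+1}$ of $S_i\Gamma_k$, the claim for $k+1$ follows by scaling. Any other point within $c_0\rho_{k+1}$ of $\Gamma_{k+1}$ is near a link and outside the cubes, because the links meet the cubes perpendicularly. There $W_{k+1}$ is locally constant.

For large $K$, the tube around lane $k$ lies within $c_0\rho_k$ of $\Gamma_k$ and misses the cubes of level $k+1$. In it $W=W_{k+1}$, and the derivatives of $W_{k+1}-W_k$ obey the required bound everywhere. Near the junctions $W$ is constant. ∎

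### 3.3 The walls and the ratchet

Noise produces a drift along a valley (Katzenberger, 1991), and anisotropic noise can drive an engine (Filliger and Reimann, 2007). We shape the walls so that this drift carries the run forward.

Let $\mathbf n=\mathbf 1/\sqrt d$. Fix a positive definite matrix $\Sigma$ which has one eigenvalue on $\mathbf n^\perp$ and a different one along $\mathbf n$.

**Proposition 2.** *There are smooth functions $\kappa(u)\asymp\rho^{\nu-2}$ and $F(u)\asymp\rho^{2-s}$, and a number $\delta_0>0$, with the following property. Let $f=\frac12\kappa(u)|\eta|^2$, and let $A$ be a smooth symmetric matrix field on $\mathcal T$ with $|\nabla^m(A-I)|\le\delta_0\rho^{-m}$ for $0\le m\le5$. Then there is a function $\Phi$ on $\mathcal T$, equal to $F$ on $\Gamma$, such that*

1. $|\nabla^m\Phi|\le C\rho^{2-m}$ *for* $m=1,2,3$;
2. $|\langle\nabla\Phi,A\nabla f\rangle|\le Cf\,|\eta|/\rho$;
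3. $\operatorname{tr}(\Sigma'\nabla^2\Phi)\ge c$ *on $\Gamma$ whenever $|\Sigma'-\Sigma|\le\delta_0$.*

*After rescaling, the restriction of $\kappa$ to a piece depends only on its model.*

*Proof.* First let $A=I$. We have $\nabla u=T/(1-\langle\eta,T'\rangle)$ and $\nabla f=\kappa\eta+\frac12\kappa'|\eta|^2\nabla u$. Hence
$$\Phi^0=F(u)-\frac{\kappa'F'}{4\kappa}|\eta|^2$$
satisfies $\langle\nabla\Phi^0,\nabla f\rangle=O(|\eta|^3)$. On $\Gamma$ we have $\nabla^2u=T\otimes T'+T'\otimes T$ and $\nabla^2|\eta|^2=2(I-T\otimes T)$. With $D=\langle T,\Sigma T\rangle$ and $\Theta=\operatorname{tr}\Sigma/D-1$, this gives, for $F'>0$,
$$\operatorname{tr}(\Sigma\nabla^2\Phi^0)=DF'\Big[(\log DF')'-\tfrac12\Theta\,(\log\kappa)'\Big].\tag{10}$$

Near each cut point $u_0$ of lane $k$, prescribe
$$\kappa=\rho_k^{\nu-2},\qquad DF'=\rho_ke^{(u-u_0)/\rho_k}.$$
The bracket in (10) is then positive near the cut points. The increment of $\log DF'$ over a piece must be $0$ or $-\log B$.

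Each model turns in a coordinate plane, so $\langle T,\mathbf n\rangle^2$, and hence $\Theta$, is not constant on it. Adding a large multiple of a suitable test function to $\log\kappa$, we can therefore arrange that
$$\tfrac12\int\Theta\,(\log\kappa)'\,du<-\log B$$
on each model. The integral of the bracket over a piece is then prescribed to be positive. Choose the bracket to be a positive function with this integral and the given values near the ends. This defines $F'\asymp\rho$, and (10) is bounded below because there are finitely many models. With $F(0)=1$, we get $F\asymp\sum_{j\le k}M^j\rho_j^2\asymp\rho_k^{2-s}$ on lane $k$.

For general $A$, seek $\Phi=F+\Phi_1+\Phi_2$, where $\Phi_j$ is a homogeneous polynomial of degree $j$ in $\eta$ with coefficients depending on $u$. We have
$$\langle\nabla\Phi_j,A\nabla f\rangle=\kappa\,\langle A(\Gamma(u))\eta,\partial_\eta\Phi_j\rangle+O(|\eta|^{j+1}).$$
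The compression of $A$ to the normal space is positive definite, so the operator on the right is invertible on homogeneous polynomials of degree $j\ge1$. There is thus a unique choice of $\Phi_1$, and then of $\Phi_2$, which cancels the terms of degree 1 and 2 in $\langle\nabla\Phi,A\nabla f\rangle$.

The coefficients depend smoothly on $A$ and $\nabla A$ along $\Gamma$, and give $\Phi^0$ when $A=I$. After rescaling a piece to unit size, $\Phi-\Phi^0$ is therefore $O(\delta_0)$ in $C^3$. The three assertions follow for small $\delta_0$. ∎

### 3.4 The Fourier norm of the valley

Using a partition of unity and shrinking $\mathcal T$, we extend $f$ to $\mathbb R^d$ as a sum over the pieces of terms $\rho^\nu\Psi((X-X_0)/\rho)$. Here $X_0$ is the position of the piece, and $\Psi\in C_c^\infty$ depends only on its model. Put
$$G=W+f.$$
In $\mathcal T$ we have $|\nabla^mG|\le C_m\rho^{\nu-m}$ for $m\ge1$, and $|\nabla f|^2\asymp\kappa f$.

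For $g(X)=\int\hat g(\xi)e^{i\langle\xi,X\rangle}d\xi$, define the submultiplicative norm
$$\|g\|_{(q)}=\int|\hat g(\xi)|(1+|\xi|)^q\,d\xi.$$
The arithmetic placement of the cubes serves to keep this norm finite.

**Proposition 3.** $\|G\|_{(q)}<\infty$.

*Proof.* For a finite $\mathcal N\subset\mathbb Z^d$, let $\Lambda(\mathcal N)$ be the mean of $|\sum_{m\in\mathcal N}e^{i\langle m,\xi\rangle}|$ over the torus. Periodicity and the rapid decay of $\hat\Psi$ give
$$\Big\|\sum_{m\in\mathcal N}\Psi(X/\rho-m)\Big\|_{(q)}\le C_\Psi\,\rho^{-q}\Lambda(\mathcal N).$$

In dimension one, let $\mathcal A$ be an arithmetic progression with at most $2N$ terms and difference prime to $N\ge2$. Then, counting sums with multiplicity,
$$\Lambda(\mathcal A+N\mathcal N)\le C_0\log N\cdot\Lambda(\mathcal N).\tag{11}$$
To see this, average over the shifts $\xi\mapsto\xi+2\pi l/N$. The factor belonging to $N\mathcal N$ is unchanged, and the modulus of the Dirichlet kernel of $\mathcal A$ has average $O(\log N)$.

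The sets $\mathcal N_j=\{n_I:|I|=j\}$ are Cartesian products, and $\mathcal N_{j+1}=\mathcal N_1+B\mathcal N_j$. Hence $\Lambda(\mathcal N_j)\le(C_0\log B)^{dj}$.

In units of $2\tau_k$, the lattice points of $\Gamma_k$ carrying a given model form a disjoint union of $O(k+1)$ sets $\mathcal A+KB^{k-j}\mathcal N_j$ with $j\le k$. Here $\mathcal A$ is a single point, or the row of points inside one edge of a link or of $\Gamma_0$. By (11), this union has $\Lambda\le C(k+1)^2(C_0\log B)^{dk}$.

Summing over the levels of $W$, the lanes and the junctions, we obtain
$$\|G\|_{(q)}\le C\sum_k(k+1)^2(C_0\log B)^{dk}B^{(q-\nu)k},$$
which is finite by (8). ∎

## 4 The critical order of smoothness is $(d-3)/2$

We say that the energy *oscillates* if there is $\varepsilon>0$ with the following property. For every $p<1$ and every sufficiently large $t_0$, there is a nonempty open set of initial pairs from which
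$$\limsup_{t\to\infty}E_V-\liminf_{t\to\infty}E_V\ge\varepsilon$$
with probability at least $p$. We write $C^\sigma$ for the Hölder classes and $H^\sigma$ for the $L^2$ Sobolev spaces on $\mathbb R^d$.

**Theorem.**

**(i)** *Let $h\in[0,1)$ and $a\in(0,1]$. The energy converges almost surely if $a>1/2$, or if $d\le2$, or if $d\ge3$ and $P\in H^{(d-3)/2}$.*

*For each $d\ge3$ there is $h_d>0$ such that the following hold for $0\le h\le h_d$.*

**(ii)** *Let $d\ge4$ and $0<\sigma<(d-3)/2$. Let $a$ satisfy (6) with $q=\sigma+(d+3)/2$; the value $a=d/(3d-2)$ always does. Then the energy oscillates for some compactly supported pdf of class $C^\sigma$.*

**(iii)** *Let $d\ge3$ and $2/(d+2)<a<1/2$. Then the energy oscillates for some compactly supported pdf.*

Part (ii) shows that the order of smoothness in (i) is exact. Part (iii) shows that the exponent $1/2$ and the dimension $2$ are exact as well.

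### 4.1 Proof of the convergence

If $a>1/2$, apply the theorem of Robbins and Siegmund (1971) to (4).

For the other cases we use Theorem 4.1 of Bourgain, Korobkov and Kristensen (2015): *the critical values of a function in $W^{d,1}(\mathbb R^d)$ form a null set.*

Let $\mathcal Rp(\theta,b)$ be the integral of $p$ over the hyperplane $\langle v,\theta\rangle=b$. Regard $Z$ as defined for all $\theta\ne0$. For smooth $P$ and $|\mu|+j\ge2$, we have on the unit sphere
$$\partial_\theta^\mu\partial_b^jZ=\pm2\lambda\,\partial_b^{|\mu|+j-2}\mathcal R(v^\mu P).$$
Clearly $\|\mathcal Rp\|_{L^1}\le C\|p\|_{L^1}$. For $d\ge3$ and $0\le l\le d-2$, the Fourier slice theorem (Natterer, 1986) gives
$$\|\partial_b^l\mathcal Rp\|_{L^2}^2=C\int|\hat p(\xi)|^2|\xi|^{2l-d+1}d\xi\le C\big(\|p\|_{L^1}^2+\|p\|_{H^{(d-3)/2}}^2\big).$$
By mollification, $Z\in W^{2,1}_{\rm loc}$ for every pdf, and $Z\in W^{d,2}_{\rm loc}$ if $P\in H^{(d-3)/2}$. Also $Z\in C^1$. In each case under consideration, $Z^2\in W^{d,1}_{\rm loc}$. By (5), the critical values of $E$ form a null set.

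Let $\mathcal V$ be the closed set of limits of $E$ along sequences in our fixed ball on which $\nabla E\to0$. If $x\to0$ along such a sequence, then $\bar w\to0$, because $|\nabla_{\bar w}E-\bar w|\le|x|$. Hence $\mathcal V$ consists of critical values and possibly $0$, and is null.

If $E$ fails to converge, it crosses upward infinitely often some closed interval with rational endpoints disjoint from $\mathcal V$. While $E$ lies in this interval we have $|\nabla E|\ge c$, so (4) gives $\mathbb E_t\Delta E\le-c\alpha_t$ for large $t$. Apply the Lemma to an affine function of $E$, with $\mu_t=C\alpha_t$ and $\vartheta_t=ct^a$. It shows that infinitely many crossings have probability zero. There are countably many such intervals, which proves (i).

### 4.2 Proof of the oscillation

We take $q=\sigma+(d+3)/2$ in case (ii) and $q=2$ in case (iii), so that (6) holds. We first find a density whose energy is flat, then perturb it so that the energy reproduces $G$ along $\Gamma$, and finally follow the run.

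Fix an even smooth cutoff $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We write $v=(v',v_d)$.

#### 4.2.1 A density with a flat energy

We recall the inversion of radial functions. Let $k$ be smooth and even on $\mathbb R$, with $k(z)=m|z|$ for $|z|\ge2$. There is a smooth radial function $p_k$, supported in $|v|\le2$, whose one-dimensional marginals equal $k''/2$. It has mass $m$ and satisfies $Z[p_k](\theta,b)=k(b)$. In dimension $2j+1$ it is
$$p_k(v)=\Big(-\frac1{2\pi z}\frac d{dz}\Big)^j\frac{k''}2\ \Big|_{z=|v|},\tag{12}$$
as one checks by integrating out two variables at a time. In dimension $2j$, it is obtained from (12) by integrating out one variable. In both cases $\sup|p_k|\le C\|k''\|_{C^d}$.

**Proposition 4.** *For $\lambda$ close enough to $1$, there is a radial $P_0\in C_c^\infty$ of mass $\lambda$, nonnegative and positive on $|v|\le2\sqrt d+3$, with*
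$$Z[P_0](\theta,b)=\sqrt{1+b^2}\qquad(|b|\le1).$$

*Proof.* The Student density $S\propto(1+|v|^2)^{-(d+2)/2}$ has marginals $\frac12(1+b^2)^{-3/2}$, so $Z[S]=\sqrt{1+b^2}$. Let $S_0=\chi(|v|/R_0)S$. Let $m$ be the mass of $S-S_0$, and let $Z_1(b)=Z[S-S_0]$. As $R_0\to\infty$, we have $m\to0$, and $Z_1\to0$ locally with all its derivatives. Put
$$k=\chi Z_1+(1-\chi)(m+\lambda-1)|b|,\qquad P_0=S_0+p_k.$$
Fix $R_0$ large and then take $\lambda$ close to $1$. Then $|p_k|<S$ on $|v|\le2$, and $P_0$ has the required properties. ∎

Let $\Omega$ be a rotation with $\Omega e_d=\mathbf n$. Let $\Sigma$ be the matrix of second moments of
$$\Omega\,(\lambda v'\operatorname{sign}v_d,\ \lambda\operatorname{sign}v_d-v_d)\tag{13}$$
under $P_0/\lambda$. It is positive definite. If $m_2$ is the second moment of $v_1$, its eigenvalues are $\lambda^2m_2$ on $\mathbf n^\perp$ and $m_2+\lambda^2-2$ along $\mathbf n$. They differ by $1$ when $\lambda=1$, so they differ for $\lambda$ near $1$. This fixes $h_d$. We apply section 3 with this $\Sigma$.

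#### 4.2.2 Realization of the valley

Near $(\theta,b)=(e_d,0)$ we use the chart
$$\Xi=(\theta',\ \theta_d-1-b)\ \text{ in case (ii)},\qquad\Xi=(\theta',-b)/\theta_d\ \text{ in case (iii)},$$
and put $X=\Omega\,\Xi/\delta$. We choose $\delta$ small, and then $\varepsilon$ small depending on $\delta$. By (5), the function we would like to realize is
$$Z^*=\sqrt{1+b^2-2\varepsilon G(X)}.$$
A density with bounded support supplies plane waves in $X$ only in a cone of directions. We shall therefore move the spectrum of $Z^*$ into this cone without changing its Taylor expansion on $\Gamma$.

**Proposition 5.** *There is a function $P_1$ supported in $|v|\le2\sqrt d+3$, with zero mass and zero first moments, such that $\|P_1\|_{L^1}\le C\varepsilon$ and $P_1\ge-C\varepsilon$. In case (ii), $P_1\in C^\sigma$. For every $m$, the function $Z=Z[P_0+P_1]$ satisfies*
$$|Z-Z^*|+|\nabla(Z-Z^*)|\le C_m\,\rho^{-2}(|\eta|/\rho)^m\tag{14}$$
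*at the points $X=\Gamma(u)+\eta$ beyond lane $0$ with $|\eta|\le c\rho$. The constants do not depend on $\varepsilon$.*

*Proof.* Let $g=Z^*-\sqrt{1+b^2}$ in case (ii), and let $g$ be this function divided by $\theta_d$ in case (iii). We regard $g$ as a function of $X$ supported in the support of $G$. Expand the square root in powers of $\varepsilon G$, cutting off the smooth factors outside this support. Proposition 3 gives $\|g\|_{(q)}\le C\varepsilon$.

*Moving the spectrum.* We use a theorem of Carleson (1952), in the $C^\infty$ form of Taylor and Williams (1970): *if $\mathcal K$ is a closed subset of the circle and $\log\operatorname{dist}(\cdot,\mathcal K)$ is integrable, then some outer function, smooth on the closed disc, vanishes to infinite order on $\mathcal K$.* After normalization, its boundary values give a smooth 1-periodic function $\varphi$ which has mean $1$, has only nonnegative frequencies, and vanishes to infinite order on $\mathcal K$. Put $\Pi(X)=\prod_i\varphi(X_i)$.

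Write $g=\sum_{j\ge0}g_j$, using the Fourier multipliers $\chi(|\xi|)$ for $j=0$ and $\chi(|\xi|/B^j)-\chi(|\xi|/B^{j-1})$ for $j\ge1$. Define
$$\tilde g=\sum_{j\ge0}\big(1-\Pi(B^{j+1}X)\big)\,g_j.$$
The frequencies of the $j$-th term are $\xi+2\pi B^{j+1}l$, with $|\xi|\le2B^j$ and $l\in\mathbb N^d\setminus\{0\}$. They lie in the cone
$$\{\xi:\ \langle\xi,\mathbf n\rangle\ge|\xi|/(2\sqrt d)\}.$$
Moreover $\|\tilde g\|_{(q)}\le C\sum_jB^{jq}\|g_j\|_{(0)}\le C\varepsilon$.

Consider a point $X$ as in the statement. By (9), for $i=0,1$,
$$|\nabla^i[\Pi(B^{j+1}X)]|\le C_mB^{ji}(B^j|\eta|)^m.$$
The function $g$ is bounded, and its derivatives of order $l$ are $O(\rho^{-l})$ on a ball of radius $c\rho$ around $X$. It therefore differs from its Taylor polynomial of degree $m+1$ at $X$ by $O((|X'-X|/\rho)^{m+2})$ at every $X'\in\mathbb R^d$. For $j\ge1$, the kernel defining $g_j$ is a Schwartz function at scale $B^{-j}$ with all moments zero. Hence
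$$|\nabla^ig_j(X)|\le C_mB^{ji}(B^j\rho)^{-m-2},$$
and this is trivial for $j=0$. Multiplying and summing over $j$, we find that $g-\tilde g$ obeys the bound (14).

It remains to find $P_1$ such that $Z[P_1]$ equals $\operatorname{Re}\tilde g$ in case (ii), and $\theta_d\operatorname{Re}\tilde g$ in case (iii), for small $\Xi$. In the variable $\Xi$, write the frequencies of the cone as $R(y,1)$, with $R>0$, $y\in\mathbb R^{d-1}$ and $|y|\le2\sqrt d$. Then
$$\tilde g=\iint e^{iR(\langle y,\Xi'\rangle+\Xi_d)}\,\phi(y,R)\,dy\,dR,\qquad\iint|\phi|\,(1+R)^q\,dy\,dR\le C\varepsilon .$$
Let $k_R(z)=\chi(4z)e^{iRz}$.

*Case (ii).* Here $\langle y,\Xi'\rangle+\Xi_d=\langle(y,1),\theta\rangle-b-1$. Let $p^R$ be the radial function $p_k$ for $k(z)=k_R(|z|-1)$. Its translate by $(y,1)$ has zero mass and zero first moments, and its transform $Z$ equals the required plane wave for small $\Xi$.

For odd $d$, formula (12) gives
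$$\|p^R\|_{C^l}\le C_l(1+R)^{(d+3)/2+l}.$$
For even $d$, formula (12) in dimension $d+1$ gives an exponent larger by $\frac12$. The integration over the extra variable $z$ recovers this loss by van der Corput's lemma. Indeed, the phase $\sqrt{|v|^2+z^2}$ lies in $[\frac12,\frac32]$ on the support, and its first two derivatives in $z$ never vanish together.

By interpolation, $\|p^R\|_{C^\sigma}\le C(1+R)^q$ in every dimension. The function
$$P_1(v)=\operatorname{Re}\iint p^R\big(v-(y,1)\big)\,\phi(y,R)\,dy\,dR$$
thus has $C^\sigma$ norm at most $C\varepsilon$, as required.

*Case (iii).* We use a superposition of hinges, as in Breiman (1993). Here
$$\langle(y,z),\theta\rangle-b=\theta_d\,(\langle y,\Xi'\rangle+\Xi_d+z).$$
So $p(y,z)=\frac12\operatorname{Re}\int k_R''(-z)\phi(y,R)\,dR$ has the required transform, zero mass and zero first moments. It may be unbounded below, but $|p(y,z)|\le\bar p(y)1_{|z|\le1/2}$ with $\|\bar p\|_{L^1}\le C\varepsilon$.

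On the ball $|y|\le2\sqrt d$, let $\bar p_0$ be the polynomial of degree at most 2 with the same moments as $\bar p$ up to order 2. Extend it by zero. Then $\sup|\bar p_0|\le C\varepsilon$. Put
$$P_1=p+(\bar p-\bar p_0)1_{|z|\le1/2}\ \ge\ -C\varepsilon .$$
Since $\int_{-1/2}^{1/2}|z_0+z|\,dz=z_0^2+\frac14$ for $|z_0|\le\frac12$, the added term does not change the transform for small $\Xi$. Nor does it change the mass or the first moments. ∎

For small $\varepsilon$, the function $P=(P_0+P_1)/\lambda$ is a centered pdf with the regularity claimed in the theorem.

#### 4.2.3 Motion in the tubular manifold

Let $\zeta\in\mathbb R^d$ consist of $r-Z^*$ and the coordinates of $\bar w-b\theta$ in a smooth orthonormal frame of $\theta^\perp$. By (5),
$$E=-\tfrac12+\varepsilon G(X)+\tfrac12|\zeta|^2-r(Z-Z^*).\tag{15}$$

The Jacobian of $(\delta X,\zeta)$ with respect to $(\bar w,x)$ is a fixed smooth function of $(\delta X,\zeta,\varepsilon G,\varepsilon\nabla G/\delta)$. When these arguments vanish it is orthogonal, and $d(\delta X)=\Omega(dx',-d\bar w_d)$. Let $A_{ij}(X)$, $i,j=1,2$, be the blocks at $\zeta=0$ of the product of this Jacobian with its transpose. In $\mathcal T$ we have $|\nabla A_{ij}|\le C$ and $|\nabla^2A_{ij}|\le C/\rho$.

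To remove the first-order action of $\zeta$ on $X$, put
$$Y=X-\delta^{-1}A_{12}A_{22}^{-1}\zeta,\qquad A=A_{11}-A_{12}A_{22}^{-1}A_{21}.$$
For small $\delta$ and $\varepsilon$, the field $A$ satisfies the hypothesis of Proposition 2, which provides $\Phi$.

Let $\ell_t=\alpha_t\log^2t$. Call the state at time $t$ *good* if $X,Y\in\mathcal T$ and
$$|\zeta|^2\le\ell_t,\qquad f(Y)\le\ell_t,\qquad C_1^{-1}t^{1-2a}\le\Phi(Y)\le C_1t^{1-2a}.\tag{16}$$
The constant $C_1$ is chosen in the last step. From now on $u,\eta,\rho,\kappa$ refer to $Y$, and $o(\cdot)$ is uniform over good states as $t\to\infty$.

**Proposition 6.** *At a good state and for large $t$,*
$$\mathbb E_t\Delta|\zeta|^2\le-c\,\alpha_t|\zeta|^2+o(\alpha_t\ell_t),\qquad\big|\Delta|\zeta|^2\big|\le C\alpha_t\sqrt{\ell_t},$$
$$\mathbb E_t\Delta f(Y)\le-c\,\alpha_t\kappa f(Y)+o(\alpha_t\kappa\ell_t),\qquad|\Delta f(Y)|\le C\alpha_t\sqrt{\kappa\ell_t},$$
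$$c_1\alpha_t^2\le\mathbb E_t\Delta\Phi(Y)\le c_2\alpha_t^2,\qquad|\Delta\Phi(Y)|\le C\alpha_t,$$
*where $c_1,c_2>0$ do not depend on $C_1$. At the next step, $X$ and $Y$ are still in $\mathcal T$.*

*Proof.* We drop the index $t$. The last condition in (16) gives $\rho^{2-s}\asymp t^{1-2a}$, that is, $\alpha\asymp\rho^\beta$. The first two then give
$$|X-Y|+|\eta|\le C\sqrt{\ell/\kappa}\le C\rho^{1+(\beta-\nu)/2}\log t.$$
This distance and the steps are $o(\rho)$, which proves the last assertion. By (14) with $m$ large, the last term of (15) and its gradient are $O(\alpha)$. Also
$$|\nabla G(X)|\le C\sqrt{\kappa\ell}+C\rho^{s-1}=o(\sqrt\ell).$$

The coordinates $(X,\zeta)$ have bounded first and second derivatives. Taylor's formula gives
$$\mathbb E_t\Delta\begin{pmatrix}\delta X\\ \zeta\end{pmatrix}=-\gamma\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\begin{pmatrix}\varepsilon\delta^{-1}\nabla G(X)\\ \zeta\end{pmatrix}+O(\alpha\ell).$$
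The second row proves the assertions on $\zeta$.

The bounds on the $A_{ij}$, together with $|\zeta|\le\rho$, give
$$\mathbb E_t\Delta Y=-\gamma\varepsilon\delta^{-2}A(X)\nabla G(X)+O(\alpha\ell).$$
Replacing $A(X)\nabla G(X)$ by $A(Y)\nabla f(Y)$ costs $O(\rho^{s-1}+\kappa\sqrt\ell+\ell)$. Each of these three terms is $o(\rho^{\beta-1})$, because $s>\beta$ and $\nu>1+\beta/2$. Hence
$$\mathbb E_t\Delta Y=-\gamma\varepsilon\delta^{-2}(A\nabla f)(Y)+o(\alpha^2/\rho),\qquad|\Delta Y|\le C\alpha.\tag{17}$$

Now $|\nabla f|^2\asymp\kappa f$ and $|\nabla^2f|\le C\kappa$. Moreover $\alpha/\rho=o(\sqrt{\kappa\ell})$, because $\nu<\beta$. With (17), these facts give the assertions on $f$.

For $\Phi$, let $\Sigma_t$ be the conditional matrix of second moments of $\delta\,\Delta Y/\gamma$. At $\bar w=0$, $x=e_d$, the vector $\Omega(\Delta x',-\Delta\bar w_d)/\gamma$ given by (3) is exactly (13). By continuity of the Jacobian and $\|P_1\|_{L^1}\le C\varepsilon$, we have $|\Sigma_t-\Sigma|\le\delta_0$ for large $t$, provided $\delta$ and then $\varepsilon$ were chosen small enough.

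By (17) and Proposition 2,
$$\langle\nabla\Phi,\mathbb E_t\Delta Y\rangle=O(\alpha\ell\,|\eta|/\rho)+o(\alpha^2)=o(\alpha^2).$$
The third-order remainder is $O(\alpha^3/\rho)=o(\alpha^2)$. Therefore
$$\mathbb E_t\Delta\Phi(Y)=\frac{\gamma^2}{2\delta^2}\operatorname{tr}\big(\Sigma_t\nabla^2\Phi(\Gamma(u))\big)+o(\alpha^2).$$
Proposition 2 bounds this trace above and below by positive constants. ∎

#### 4.2.4 End of the proof

Start at a large time $t_0$ in the open set where $X,Y\in\mathcal T$ and
$$|\zeta|^2<\tfrac12\ell_{t_0},\qquad f(Y)<\tfrac12\ell_{t_0},\qquad t_0^{1-2a}<\Phi(Y)<2t_0^{1-2a}.$$
This set contains states with $\zeta=0$ and $X\in\Gamma$. Let $t_*$ be the first time at which the state is not good. By Proposition 6, if $t_*$ is finite then one of the conditions (16) fails at $t_*$.

Apply the Lemma to $|\zeta|^2/\ell_t$ with $\mu_t^2=C\alpha_t^2/\ell_t$, and to $f(Y)/\ell_t$ with $\mu_t^2=C\alpha_t^2\kappa/\ell_t$. The variation of $\ell_t$ contributes $O(1/t)=o(\alpha_t^2)$, which is negligible since $\alpha_t=o(\kappa)$. In both cases we may take $\vartheta_t=c\log^2t$. So the probability that one of the first two conditions fails at $t_*$ is at most $2\sum_{t\ge t_0}e^{-c\log^2t}$.

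Up to $t_*$, the initial value of $\Phi$ plus the sum of its conditional mean increments lies between $c_3t^{1-2a}$ and $c_4t^{1-2a}$. These constants do not depend on $C_1$. Take $C_1>\max(2,\,2/c_3,\,c_3+c_4)$. The stopped martingale part has increments at most $C\alpha_t$, whose squares sum to $O(t^{1-2a})$. By Azuma's inequality, the third condition fails at $t_*$ with probability at most $2\sum_{t\ge t_0}e^{-ct^{1-2a}}$.

Both sums tend to $0$ as $t_0\to\infty$. Thus $t_*=\infty$ with probability as close to $1$ as we wish.

On this event $\Phi(Y)\to\infty$ and the steps are $o(\rho)$, so the run travels along all the remaining lanes. It comes arbitrarily close to $p_-$ and to $p_+$ infinitely often. By (15),
$$E=-\tfrac12+\varepsilon W(Y)+o(1).$$
Hence both $-\frac12$ and $-\frac12+\varepsilon$ are limit points of $E$. This proves (ii) and (iii). ∎

### 4.3 What the theorem implies

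**Consequence 1.** A potential does not guarantee the convergence of the energy under polynomially decreasing steps, and so neither does a pseudo-potential. A general convergence theorem must restrict the steps or the density.

**Consequence 2.** Continuity of $P$ plays a different role in each range of dimensions. It is unnecessary for $d\le2$. For $d=3$ it is sufficient, and cannot simply be dropped. For $d\ge4$ it is insufficient.

**Consequence 3.** The order $(d-3)/2$ is also the threshold for the Sard property of the energy. Along the runs of section 4.2 the steps and $\nabla E$ tend to $0$. Their limit sets are thus connected sets of stationary quantizers on which the energy takes a whole interval of values. By section 4.1, no such set exists when $P\in H^{(d-3)/2}$.

## 5 Application to the usual rules

### 5.1 K-means

The theorem applies with $h=0$. The stationary quantizers of Consequence 3 are then centroidal Voronoï tessellations. Our densities are positive near $\pm e_d$, so two initial prototypes drawn from the data fall in the open set of section 4.2.4 with positive probability. The examples persist for any $n>2$, since prototypes placed far from the support never win.

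### 5.2 Neural-Gas

With the usual exponential weighting of the ranks, $h$ increases from $0$ to $1$ with the width of the neighborhood. Part (i) covers every width. Parts (ii) and (iii) cover all sufficiently small positive widths, so the oscillation is not confined to the K-means limit.

### 5.3 Self-Organizing Maps and recruiting rules

The Self-Organizing Map with zero width is the K-means, and the Recruiting Neural-Gas with unit factors is the Neural-Gas. Any convergence theorem covering all the settings of one of these families is therefore subject to (ii) and (iii).

## 6 Conclusion

For two prototypes in dimension $d\ge3$, the density needs $(d-3)/2$ derivatives to guarantee that the K-means energy converges under all the steps $t^{-a}$. Below this order, a density can carry a Whitney-type valley, and the algorithm's own sampling noise can move the prototypes along it forever.

The following questions remain open:

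- the behavior at $a=1/2$, which our construction approaches but does not reach;
- the critical order for three or more prototypes, and for the Neural-Gas with a wide neighborhood.
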